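# A short proof of the Besov criterion for wavelet priors with decaying moments

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Vänskä, Lassas and Siltanen determined the Besov spaces $B^s_p$, $p<2$, that contain a random wavelet series in $n$ dimensions whose second moments and normalized $p$-moments decay exponentially, the latter with exponent less than $n(2-p)/2$. Their theorem is derived here from one application of Jensen's inequality, which reduces the Besov norm to a geometric series. Only pairwise independence within each scale is assumed. The same computation treats the threshold model with sparsity exponent $0\le\beta<n$ and the stable model with indices staying above $p$. For the stable model it corrects the published criterion.

Keywords: random wavelet series, Besov space, prior, tomography.

Mathematics Subject Classification: 42C40, 60F15, 65R32.

## 1 Introduction

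In Bayesian X-ray tomography, an attenuation coefficient $f$ is recovered from noisy projections

$$m=Af+\epsilon$$

with the help of a prior distribution. A Besov prior requires a smoothness parameter $s$. Vänskä, Lassas and Siltanen (2009), abbreviated VLS below, proposed reading $s$ from the wavelet coefficients of the data. They considered three models for the coefficients on a given scale:

(a) **Threshold model.** A coefficient is zero with a given probability, and Gaussian otherwise.

(b) **Stable model.** The coefficients have a symmetric stable law.

(c) **Decaying moments model.** Only the second moment and the $p$-moment are prescribed.

We regard their Theorem 3.3, on model (c), as the main theorem, since it assumes no particular law and underlies the method they recommend. Let $p<2$, and suppose that on scale $j$ the root mean square of a coefficient is of order $2^{-\eta_1j}$ and its normalized $p$-moment is of order $2^{-\eta_2j}$, where $\eta_2<n(2-p)/2$. The theorem says that, for independent coefficients,

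$$f\in B^s_p\ \text{ almost surely}\quad\Longleftrightarrow\quad s+\frac n2<\eta_1+\frac{\eta_2}{p}.$$

The proof in VLS is the only earlier one we know of. It arranges all coefficients into one sequence and applies a convergence criterion for series of independent variables (Kallenberg, 1997, Proposition 3.14). A truncation argument then connects that criterion to the moments. Its hypotheses are verified by first restricting $s$ and then choosing an auxiliary exponent.

We need none of these steps. If $S=\sum_i X_i$ is a sum of pairwise independent nonnegative variables, $\mathbb ES=1$ and $1<q\le2$, then conditioning on $X_i$ gives

$$\mathbb ES^q=\sum_i\mathbb E(X_iS^{q-1})\le\sum_i\mathbb E\big(X_i(1+X_i)^{q-1}\big)\le1+\sum_i\mathbb EX_i^q.\tag{1.1}$$

We apply this to the normalized contribution of one scale to the Besov norm, with $q=2/p$. The bound on $\eta_2$ says exactly that the last sum decays geometrically. The normalized contributions therefore tend to one, and both directions of the theorem follow at once. Independence between scales is not used, and no zero-one law is needed.

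Treating each scale by a law of large numbers goes back to Abramovich, Sapatinas and Silverman (1998). See (Cioica et al., 2012; Bochkina, 2013; Horst, Jahn and Voigtlaender, 2024) for extensions. In those works the coefficients are multiples of a fixed random variable, possibly thinned by Bernoulli factors, so model (c) is not covered. Inequality (1.1) is a known case of the inequality of Rosenthal (1970) for positive variables, and singling out one summand is the standard way to prove it; see (Johnson, Schechtman and Zinn, 1985; Ibragimov and Sharakhmetov, 2001). Our contribution is to notice that this elementary case suffices for the whole theorem.

Our theorems are numbered as in VLS. Theorem 3.3 is proved in full, under weaker independence assumptions. Theorem 3.2 differs from the printed version, which is false when the stable indices tend to two at the exponential rate considered there. Theorem 4.1 concerns X-ray projections. In its stable case we assume that the indices stay above $p$, as the proof in VLS also does.

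## 2 Wavelet notation

We use compactly supported orthonormal tensor product wavelets $\psi^\ell_{j,k}$ on $\mathbb R^n$, of sufficient regularity. Here $j$ is the scale and $k\in\mathbb Z^n$ is the position. The type $\ell\in\{0,1\}^n$ tells which factors are the scaling function $\phi$ (entry 0) and which are the mother wavelet $\psi$ (entry 1).

Let $\mathcal K_j$ consist of the pairs $\lambda=(\ell,k)$, $\ell\ne0$, for which the support of $\psi^\ell_{j,k}$ meets $]0,1[^n$. Then

$$K_j=\#\mathcal K_j\asymp2^{jn}.$$

We write $a_j\lesssim b_j$ if $a_j/b_j$ is bounded for large $j$, and $a_j\asymp b_j$ if also $b_j\lesssim a_j$.

Let $f$ be the wavelet series with real random detail coefficients $W_{j,\lambda}$, $\lambda\in\mathcal K_j$. As in VLS, we work with the wavelet form of the norm of $B^s_p=B^s_{p,p}$ (Meyer, 1992), so that $f\in B^s_p$ means the finiteness of

$$\|f\|^p_{B^s_p}=\sum_j2^{jp(s+n/2)-jn}\sum_{\lambda\in\mathcal K_j}|W_{j,\lambda}|^p.\tag{2.1}$$

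The scaling coefficients and any finite number of scales have no effect on finiteness. All sums over $j$ may therefore start from a sufficiently fine scale.

## 3 Coefficient models and Besov smoothness

Throughout this section, the coefficients **on each single scale are pairwise independent**. In every model, the moments that we use,

$$m_{t,j}=\mathbb E|W_{j,\lambda}|^t,$$

are positive, finite and independent of $\lambda$. Put

$$X_{j,\lambda}=\frac{|W_{j,\lambda}|^p}{K_jm_{p,j}},\qquad S_j=\sum_{\lambda\in\mathcal K_j}X_{j,\lambda}.$$

Then $\mathbb ES_j=1$, and (2.1) becomes

$$\|f\|^p_{B^s_p}=\sum_j(2^{-jn}K_j)\,2^{jp(s+n/2)}\,m_{p,j}\,S_j.\tag{3.1}$$

The last sum in (1.1) is now

$$\varepsilon_j(q)=\sum_\lambda\mathbb EX_{j,\lambda}^q=K_j^{1-q}\,\frac{m_{pq,j}}{m_{p,j}^q}.\tag{3.2}$$

If $\sum_j\varepsilon_j(q)<\infty$ for some $1<q\le2$, then $S_j\to1$ almost surely by Lemma A.1. In that case (3.1) shows that, almost surely,

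$$f\in B^s_p\quad\Longleftrightarrow\quad\sum_j2^{jp(s+n/2)}m_{p,j}<\infty.\tag{3.3}$$

For each model, it remains only to evaluate (3.2).

In the threshold model, the coefficients are distributed as

$$W_{j,\lambda}\sim\tau_jN(0,\sigma_j^2)+(1-\tau_j)\delta_0.\tag{3.4}$$

**Theorem 3.1.** *Let $0<p<\infty$. Assume (3.4) with $\sigma_j\asymp2^{-\alpha j}$ and $\tau_j\asymp2^{-\beta j}$, where $0\le\beta<n$. Then $f\in B^s_p$ with probability one if*

$$s+\frac n2<\alpha+\frac\beta p,$$

*and with probability zero otherwise.*

*Proof.* We have $m_{t,j}\asymp\tau_j\sigma_j^t$ for each $t>0$. Hence $\varepsilon_j(2)\asymp(K_j\tau_j)^{-1}\asymp2^{-j(n-\beta)}$ is summable. Apply (3.3) with $m_{p,j}\asymp2^{-j(p\alpha+\beta)}$. □

VLS take $\tau_j=\min(1,C2^{-\beta j})$. A negative $\beta$ there gives $\tau_j=1$ on fine scales, and must be replaced by zero in the criterion.

In the stable model, the characteristic functions are

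$$\mathbb E\exp(i\xi W_{j,\lambda})=\exp(-|c_j\xi|^{\alpha_j}),\qquad c_j>0,\quad0<\alpha_j\le2.\tag{3.5}$$

**Theorem 3.2.** *Let $0<p<2$. Assume (3.5) with $\liminf_j\alpha_j>p$. Then (3.3) holds. If moreover $c_j\asymp2^{-\gamma_1j}$, then $f\in B^s_p$ with probability one if*

$$s+\frac n2<\gamma_1,$$

*and with probability zero otherwise.*

*Proof.* Fix $1<q\le2$ with $pq<\liminf_j\alpha_j$, and let $t\in\{p,pq\}$. Since $0<t<2$, scaling gives $|x|^t=A_t\int_0^\infty(1-\cos x\xi)\,\xi^{-1-t}d\xi$ with a constant $0<A_t<\infty$. Taking expectations, we get for large $j$

$$m_{t,j}=A_t\int_0^\infty\frac{1-e^{-(c_j\xi)^{\alpha_j}}}{\xi^{1+t}}\,d\xi=\frac{A_t}{t}\,\Gamma\Big(1-\frac t{\alpha_j}\Big)c_j^t\asymp c_j^t.\tag{3.6}$$

Hence $\varepsilon_j(q)\asymp K_j^{1-q}$ is summable, and (3.3) applies with $m_{p,j}\asymp c_j^p$. □

**Remark.** For $\alpha_j=2-C2^{-\gamma_2j}$, VLS state the criterion $s+n/2<\gamma_1+\gamma_2/p$. Theorem 3.2 shows that this is incorrect when $\gamma_2>0$. Their formula (3.14) describes the tail of the density but is used to estimate the whole $p$-moment. By (3.6), the moment at unit scale tends to a positive Gaussian moment and does not decay.

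For the dental data in their Table 2, the corrected criterion changes the stable-model estimates of $s$ from $1.1$ and $1.2$ to $0.8$ and $0.8$. These are the values they obtain from model (c). The discrepancy for their simulated phantom remains.

In the decaying moments model, we assume only that

$$\sigma_j:=m_{2,j}^{1/2}\asymp2^{-\eta_1j},\qquad\nu_{p,j}:=\frac{m_{p,j}}{\sigma_j^p}\asymp2^{-\eta_2j}.\tag{3.7}$$

The coefficients need not be identically distributed, even within a scale.

**Theorem 3.3 (main theorem).** *Let $0<p<2$. Assume (3.7) with $\eta_2<n(2-p)/2$. Then $f\in B^s_p$ with probability one if*

$$s+\frac n2<\eta_1+\frac{\eta_2}p,$$

*and with probability zero otherwise.*

*Proof.* Take $q=2/p$. By (3.2),

$$\varepsilon_j(q)=K_j^{1-q}\nu_{p,j}^{-q}\asymp2^{jq(\eta_2-n(2-p)/2)},$$

which decays geometrically. If $p\ge1$, then $1<q\le2$, so (3.3) holds. If $p<1$, then $q>2$, and Hölder's inequality with $\sum_\lambda\mathbb EX_{j,\lambda}=1$ gives $\varepsilon_j(2)\le\varepsilon_j(q)^{1/(q-1)}$, so (3.3) holds again. The terms of the series in (3.3) are comparable to $2^{jp(s+n/2-\eta_1-\eta_2/p)}$, and the claim follows. □

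## 4 Smoothness of the attenuation coefficient

Let $n\ge2$, and let $P_nf$ be obtained by integrating the series for $f$ term by term in the variable $x_n$. We have $\int\psi=0$ and $c=\int\phi\ne0$. Hence, as in formula (4.2) of VLS, the detail coefficients of $P_nf$ are

$$W'_{j,(\ell',k')}=c\,2^{-j/2}\sum_{k_n}W_{j,((\ell',0),(k',k_n))},\qquad\ell'\ne0.\tag{4.1}$$

Every sum on scale $j$ has the same number $M_j\asymp2^j$ of terms, and different sums involve disjoint sets of coefficients. We mark quantities belonging to $P_nf$ with a prime. The isotropy assumed in VLS is built into our models, because their parameters do not depend on $\ell$.

**Theorem 4.1.** *Let $0<p<2$, and let the coefficients of $f$ on each scale be independent. Assume that either*

*i) they have mean zero, and both $f$ and $P_nf$ follow the decaying moments model, with $\eta_2'=0$; or*

*ii) they follow the stable model (3.5), with $\liminf_j\alpha_j>p$.*

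*If $P_nf\in B^s_p$ with positive probability, then $f\in B^{s-1/2}_p$ almost surely.*

*Proof.* By (4.1), the coefficients of $P_nf$ on each scale are independent. We claim that (3.3) holds for $P_nf$ in dimension $n-1$, and that $m_{p,j}\lesssim m'_{p,j}$.

i) The first assertion follows from the proof of Theorem 3.3, since $\eta_2'=0<(n-1)(2-p)/2$. Adding variances in (4.1) gives $\sigma_j'\asymp\sigma_j$. By Jensen's inequality, $m_{p,j}\le\sigma_j^p\asymp(\sigma_j')^p\asymp m'_{p,j}$.

ii) Multiplying characteristic functions shows that the coefficients (4.1) are stable with index $\alpha_j$ and scale $c_j'=|c|2^{-j/2}M_j^{1/\alpha_j}c_j$. Since $\alpha_j\le2$, we have $c_j\lesssim c_j'$. Both assertions now follow from Theorem 3.2 and (3.6).

The hypothesis on $P_nf$ therefore gives

$$\sum_j2^{jp(s+(n-1)/2)}m_{p,j}<\infty.$$

By (3.1), this says that $\|f\|^p_{B^{s-1/2}_p}$, summed over sufficiently fine scales, has finite expectation. Hence it is finite almost surely. □

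## 5 Conclusions

Under the hypotheses of Theorems 3.1–3.3, the contribution of scale $j$ to the Besov norm is almost surely asymptotic to its expectation. A single conditional Jensen inequality proves this for all three models. The smoothness is then determined by the $p$-moments alone, which supports the moment-based choice of prior recommended in VLS.

## A On convergence of positive random sums

**Lemma A.1.** *For each $j$, let $S_j=\sum_iX_{j,i}$ be a finite sum of pairwise independent nonnegative random variables, with $\mathbb ES_j=1$. Let $1<q\le2$ and $\varepsilon_j=\sum_i\mathbb EX_{j,i}^q$. If $\sum_j\varepsilon_j<\infty$, then $S_j\to1$ almost surely.*

*Proof.* Pairwise independence gives $\mathbb E(S_j\mid X_{j,i})\le1+X_{j,i}$. The function $x^{q-1}$ is increasing, concave and subadditive on $[0,\infty[$, so Jensen's inequality yields

$$\mathbb E(S_j^{q-1}\mid X_{j,i})\le(1+X_{j,i})^{q-1}\le1+X_{j,i}^{q-1}.$$

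Multiply by $X_{j,i}$, take expectations and sum over $i$. The result is $\mathbb ES_j^q\le1+\varepsilon_j$, which is (1.1).

The function $h(x)=x^q-1-q(x-1)$ vanishes at $1$, strictly decreases on $[0,1]$ and strictly increases on $[1,\infty[$. In particular $h\ge0$, and

$$\mathbb E\sum_jh(S_j)=\sum_j(\mathbb ES_j^q-1)\le\sum_j\varepsilon_j<\infty.$$

Hence $h(S_j)\to0$ almost surely, and so $S_j\to1$ almost surely. □

**Remark.** For $q=2$ we have $h(x)=(x-1)^2$, and the proof is the classical variance argument. The lemma could also be deduced from the von Bahr–Esseen inequality for pairwise independent variables (Chen, Bai and Sung, 2014). Positivity makes that deeper result unnecessary.
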